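\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}[1]{{|\kern-0.25ex|\kern-0.25ex|#1|\kern-0.25ex|\kern-0.25ex|}}
\newcommand{\sn}[1]{\langle #1\rangle_x}

\title{Complexity of Singular-Stopping Control Driven by Self-Exciting Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of solving, to accuracy $\eps$, a finite-horizon singular control problem with discretionary stopping for a scalar jump-diffusion with bounded Lipschitz data. The jumps come from an uncontrolled marked point process whose intensity satisfies a linear Hawkes bound with an integrable kernel. If the jump sizes are uncontrolled and have a regular density given the marks, we compute the value and an $\eps$-optimal strategy in randomized time polynomial in $1/\eps$. The volatility may be controlled and degenerate, and no Markovian lift is used. If instead the volatility is uncontrolled and nondegenerate and the kernel is bounded, arbitrary controlled jumps are handled at cost $\eps^{-O(\log\log(1/\eps))}$. With neither condition the cost is $\eps^{-O(\log(1/\eps))}$. For algorithms that access the point process as a black box, over processes with general history-dependent marks and with up to $1/\eps$ actions, the second exponent is optimal up to a constant and the third up to a factor $\log\log(1/\eps)$.
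\end{abstract}

\section{Introduction}
\subsection{The Memory of Cyber Attacks as a Computational Obstacle}

A manager who may recapitalize a plant at any moment, or sell it, faces a singular control problem with discretionary stopping. Agostino and Mastrolia \cite{AM} study this problem when losses arrive according to a Hawkes process \cite{Hawkes}, a model for the clustering of cyber attacks \cite{Baldwin}. Their kernel is a sum of $n$ exponentials. They place the state and the $n$ memory variables on a grid, which at mesh $h$ gives a Markov decision process (MDP) with about $h^{-(n+1)}$ states. The number $n$ grows with the number of sites exposed to contagion. For a power-law kernel, it must also tend to infinity with the required accuracy.

Two features of their model suggest that this cost may be avoidable: the controlled state is scalar, and the controls do not act on the arrivals. We ask whether these features make the problem solvable in polynomial time, whatever the memory. The answer depends on how noise enters the controlled state.

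\subsection{State of the art and contribution}

Markov chain approximations of singular control were developed in \cite{KM,BR}, and \cite{AM} treats Hawkes jumps without a rate. For an exponential kernel, dynamic programming and near-optimal feedbacks are studied in \cite{LWX,LW}. General kernels are reduced to sums of exponentials in \cite{KT,BMY}. These reductions converge, but they lead to control problems of growing dimension.

Nested simulation \cite{KMN} has a cost independent of the dimension, but its exponent in $1/\eps$ is proportional to the number of decisions. Multilevel Picard methods \cite{HJKNW,GJW}, which build on multilevel Monte Carlo \cite{Heinrich,Giles}, do much better. They give polynomial bounds for discounted MDPs with boundedly many actions \cite{BJKK} and for certain drift control problems \cite{Zhong}. For general MDPs in high dimension, however, a cost exponential in the effective horizon is unavoidable \cite{Bel}, and our discretized problem has polynomially many decision dates. For path-dependent optimal stopping, \cite{GC} gives polynomial cost at fixed accuracy. We know of no earlier bound, polynomial in $1/\eps$ with an exponent independent of the dimension of the memory, for the singular-stopping problem.

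Our contributions are the following. They concern a scalar state, bounded Lipschitz data, uncontrolled arrivals and at most $1/\eps$ actions; Section \ref{sec:model} gives the exact assumptions.
\begin{enumerate}
\item When the jump sizes are uncontrolled and have a regular density given the marks, the problem is solvable in randomized polynomial time. This covers a gradient constraint, an obstacle and a controlled degenerate volatility together. It also covers unbounded intensities with singular or supercritical kernels. For bounded intensities, $O(\eps^{-2-\delta})$ simulated events suffice to compute the value.
\item When the volatility is uncontrolled and nondegenerate and the kernel is bounded, the jumps may be controlled and atomic. The black-box complexity is then $\eps^{-\Theta(\log\log(1/\eps))}$.
\item Without either condition, the black-box complexity is $\exp(\log^{2+o(1)}(1/\eps))$. The lower bound holds even when injection and stopping are the only controls.
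\end{enumerate}
The lower bounds use general history-dependent mark laws. They do not assert hardness for a Hawkes process given by an explicit kernel.

The algorithm works from one event to the next, as is customary for piecewise deterministic processes \cite{Davis,SDG}, and uses the multilevel recursion of \cite{HJKNW,BJKK}. The difficulty is that the decision taken between two events is an entire singular-stopping strategy. If the law of the next event is replaced by a sample, the controller can steer toward favorable estimation errors at the sampled times. Our main estimates bound this gain, linearly in the size of the errors and uniformly in the mesh. Our last lower bound shows that no black-box method avoids the difficulty in the absence of noise. We also use Krylov's shaking of coefficients \cite{Krylov}, the freezing argument of Fournier and Printems \cite{FP}, and secret sharing on trees \cite{Shamir,Mossel}. The multiscale lower bound is inspired by the query bound for edit distance in \cite{AKO}.

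Section \ref{sec:model} presents the model and the main theorems. Section \ref{sec:mdp} builds an MDP on a rescaled clock and bounds its error. Section \ref{sec:epoch} proves the sampling estimates, and Section \ref{sec:algo} analyzes the algorithm. Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:appli} returns to cyber risk.

\section{The continuous time model}\label{sec:model}
\subsection{Spaces, notations and self-excitation}

Fix $T>0$, $L\ge1$ and a standard Borel mark space. A \emph{history} $H$ is a finite list of events $(t_i,z_i)$ with increasing times. Its length is $|H|$, and $H\oplus(t,z)$ is its extension by one event. The marked point process $(T_j,Z_j)$ has counting process $N$, intensity $\lambda(t,H)$ and mark law $\mathrm m(dz\,|\,t,H)$. Here $H$ is the history before $t$, and $\lambda$ and $\mathrm m$ are Borel.

\paragraph{Assumption (H).} There is a nonnegative $\psi\in L^1(0,T)$ such that $\lambda(t,H)\le L+\sum_{t_i<t}\psi(t-t_i)$.
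\medskip

Unless stated otherwise, $C$ denotes a constant depending only on $L,T,\psi$, and $\|\cdot\|_p$ is the norm of $L^p(\PP)$. We define the \emph{clock}
\[
A(t,H)=\int_0^t a(s,H)\,ds,\qquad a(s,H)=1+L+\sum_{t_i<s}\psi(s-t_i),
\]
and write $A_t$ for its value along the process. Note that $a\ge1+\lambda$.

\begin{lemma}\label{lem:tail}
For $\eps\le e^{-3}$ there is an integer $k\le C\log(1/\eps)$ with $\PP(N_T+A_T\ge k)\le\eps$. If $\psi=0$, one can take $k\le C\log(1/\eps)/\log\log(1/\eps)$.
\end{lemma}
\begin{proof}
Choose $b>0$ with $\int_0^Te^{-bt}\psi(t)dt\le1/4$, and put $f(t)=e^{-bt}$. Since $e^f-1\le2f$,
\[
\int_0^t(e^f-1)\lambda\,ds\le2LT+\frac12\int_0^tf\,dN .
\]
The process $\exp(\int f\,dN-\int(e^f-1)\lambda\,ds)$ stopped at $T_j$ is a supermartingale. Letting $j\to\infty$ gives nonexplosion and $\E\exp(\frac12e^{-bT}N_T)\le e^{2LT}$. Moreover $A_T\le C(1+N_T)$. If $\psi=0$, then $N_T$ is dominated by a Poisson variable.
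\end{proof}

\subsection{The mixed singular-stopping problem}

Let $W$ be a Brownian motion and $(Y_j)$ an i.i.d.\ sequence, independent of each other and of the point process. The variable $Y_j$ is revealed at $T_j$. It is the part of the randomness of a loss that does not excite later events. The filtration is generated by these objects and by independent random numbers available at time $0$.

Let $B$ and $\Gamma$ be finite sets. A \emph{strategy} consists of a predictable $(\beta,\gamma)$ with values in $B\times\Gamma$, an adapted c\`adl\`ag nondecreasing $\xi$ with $\xi_{0-}=0$, and a stopping time $\tau\le T$. The state is
\[
X_t=x^\circ+\int_0^t\mu(X_s,\beta_s)ds+\int_0^t\sigma(X_s,\beta_s)dW_s+\xi_t+\sum_{T_j\le t}\chi(X_{T_j-},Z_j,Y_j,\gamma_{T_j}).
\]
Write $\bar F(t,\cdot)=F(t,\cdot)$ for $t<T$ and $\bar F(T,\cdot)=G$. The value is
\[
V=\sup\E\Big[\bar F(\tau,X_\tau)-\int_0^\tau K(t,X_t,\beta_t)dt-\int_{[0,\tau]}\phi(t)d\xi_t-\sum_{T_j\le\tau}\kappa(T_j,X_{T_j-},Z_j,\gamma_{T_j})\Big].
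\]
This is the problem of \cite{AM}, with discounting absorbed in the data and the jump control paid for at the events.

\paragraph{Assumption (L).} The functions $\mu,\sigma,\chi,F,G,K,\kappa,\phi$ are Borel, bounded by $L$, and $L$-Lipschitz in time and in the state. Moreover $\kappa\ge0$, $\phi\ge1/L$ and $G\ge F(T,\cdot)$.
\medskip

Assumptions (H) and (L) hold throughout. The next two are used only where indicated.

\paragraph{Assumption (D).} The set $\Gamma$ is a singleton and, for all $z,x,x'$ and bounded Borel $u$,
\begin{equation}\label{eq:D}
|\E u(x+\chi(x,z,Y_1))-\E u(x'+\chi(x',z,Y_1))|\le L|x-x'|\sup|u| .
\end{equation}

\paragraph{Assumption (E).} The volatility does not depend on the control, $|\sigma|\ge1/L$, and $\psi$ is bounded.

\subsection{Main results}

A \emph{call} to the point process, at a history $H$ chosen by the algorithm, does one of three things: it evaluates $\int_s^t\lambda(u,H)du$, draws the next event time after $s$, or draws a mark from $\mathrm m(\cdot\,|\,t,H)$. The \emph{cost} counts calls and elementary operations. The latter are real arithmetic, evaluations of the data and of the distribution functions of $W_1$ and $\chi(x,z,Y_1,g)$, and evaluation or inversion of the clock. For a bounded kernel one can take $\psi$ constant, so that the clock is piecewise linear.

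\begin{theorem}[Upper bounds]\label{thm:upper}
Assume \textup{(H)} and \textup{(L)}. Let $0<\eps\le e^{-3}$ and $|B|,|\Gamma|\le1/\eps$. There is a randomized algorithm whose output satisfies $\|\hat V-V\|_2\le\eps$ and whose cost is at most
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\eps^{-C}$ under \textup{(D)};
\item $\eps^{-C\log\log(1/\eps)}$ under \textup{(E)};
\item $\eps^{-C\log(1/\eps)}$ in general.
\end{enumerate}
In each case there is a randomized strategy with expected reward at least $V-\eps$ whose action at any given time can be computed within the same bound.

If $\psi=0$, the bound in \textup{(b)} improves to $\eps^{-C}$. If $\psi=0$ in case \textup{(a)}, then for each $\delta>0$ the estimate $\hat V$ can be computed at polynomial cost from $C_\delta\eps^{-2-\delta}$ simulated events.
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $T=1$, $L=5$ and $\psi\equiv1$. There is $c>0$ such that the following holds for small $\eps$. Consider a randomized algorithm that accesses the point process only through calls and satisfies $\|\hat V-V\|_2\le\eps$ on one of the two classes below, both subject to \textup{(H)} and \textup{(L)}. Its worst-case number of calls is at least
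\begin{enumerate}[label=\textup{(\roman*)}]
\item $\eps^{-c\log\log(1/\eps)}$ on the problems satisfying \textup{(E)} with $|B|=1$ and $|\Gamma|\le1/\eps$, even if \eqref{eq:D} holds for every $g\in\Gamma$;
\item $\eps^{-c\log(1/\eps)/\log\log(1/\eps)}$ on the problems with $\mu=\sigma=0$ and $|B|=|\Gamma|=1$.
\end{enumerate}
\end{theorem}

\section{Discrete Time Markov Chain Model}\label{sec:mdp}

Fix an integer $k\ge1$ and a number $\Delta<1$ that is a power of $1/4$. Set
\[
h=\Delta^2,\qquad \rho_*=\Delta^{1/2},\qquad r=\Delta^{1/8},\qquad C_0=L(2+T).
\]
We discretize the controlled state and the decision dates. The history is kept exact.

\subsection{Time rescaling}

A \emph{node} is a pair $(H,s)$ with $s$ not earlier than the last event of $H$. Its \emph{depth} is $|H|+\lfloor A(s,H)\rfloor$. It is \emph{terminal} if $s=T$ or its depth is at least $k$. At a nonterminal node, let $s^+$ be the first time after $s$ at which $A(\cdot,H)\in\Delta\Z$, capped at $T$. Let $S$ be the next event time, with $S=\infty$ if there is none. Both $s^+-s$ and $\int_s^{s^+}\lambda\,dt$ are at most $\Delta$.

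The \emph{dates} are $\theta_0=0$ and $\theta_{i+1}=\theta_i^+\wedge S$, up to the first terminal node. There are at most $3k/\Delta$ steps, and at most $k$ of them end with an event.

\subsection{The controlled chain}

Let $[x]$ be a nearest point of $h\Z$. Let $\varpi$ be the probability density proportional to $(1-x^2)_+^4$, and $\varpi_\rho=\rho^{-1}\varpi(\cdot/\rho)$. We extend functions on $h\Z$ by linear interpolation. Then $P_\rho u=\varpi_\rho*u$ defines a Markov kernel on $h\Z$ that moves points by at most $\rho+h$.

At a node $(H,s)$ put $\delta=s^+-s$, and let $\zeta$ be $W_\delta$ clipped to $[-1,1]$. For $x\in h\Z$ define
\begin{align*}
\mathcal M_su(x)&=\max_{y\in h\Z,\ 0\le y-x\le2LC_0}\big\{\max(\bar F(s,y),u(y))-\phi(s)(y-x)\big\},\\
\mathcal D_su(x)&=\max_{b\in B}\big\{\E u([x+\mu(x,b)\delta+\sigma(x,b)\zeta])-K(s,x,b)\delta\big\},\\
Q_{z,g}u(x)&=\E u([x+\chi(x,z,Y_1,g)]).
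\end{align*}
At terminal nodes let $U_{H,s}=\mathcal M_s(-\infty)$. At the other nodes let
\begin{align}
U_{H,s}&=\mathcal M_s\Big(\E\big[\one_{S<s^+}P_{\rho_*}\tilde U_{H,S}\big]+\PP(S>s^+)\,\mathcal D_sU_{H,s^+}\Big),\label{eq:dp1}\\
\tilde U_{H,t}(x)&=\max_{g\in\Gamma}\int\big(Q_{z,g}U_{H\oplus(t,z),t}(x)-\kappa(t,x,z,g)\big)\,\mathrm m(dz\,|\,t,H).\label{eq:dp2}
\end{align}
These are the Bellman equations of a finite-horizon MDP with finitely many actions. At each date the controller injects, and then stops or chooses $b$. If the step contains no event, the state makes an Euler move. Otherwise it is perturbed by $P_{\rho_*}$, the controller chooses $g$ knowing the event time but not the mark, and the state jumps. Backward induction gives $-L\le U_{H,s}\le L(1+T-s)$, so $|U|,|\tilde U|\le C_0$.

\subsection{Convergence of the value functions}

A \emph{step strategy} stops at a date, keeps $\beta$ constant on each step, and injects only at dates, by at most $2LC_0$. Let $V^{\rm st}\le V$ be the supremum of the expected rewards of step strategies.

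A \emph{shadow} of a step strategy is an adapted sequence $(x_i,y_i)$ with $|x_0-x^\circ|\le r$, $|y_i-x_i-(\xi_{\theta_i}-\xi_{\theta_i-})|\le h$ and, until stopping,
\[
x_{i+1}=y_i+e_i+\begin{cases}\mu(y_i',\beta)\delta_i+\sigma(y_i',\beta)w_i&\text{on a step without event},\\ \chi(y_i',Z,Y,\gamma)&\text{on a step ending with an event}.\end{cases}
\]
Here $\delta_i=\theta_{i+1}-\theta_i$, $w_i=W_{\theta_{i+1}}-W_{\theta_i}$, and $y_i'$ is chosen predictably with $|y_i'-y_i|\le2r$. We require $|e_i|\le h+L|w_i|\one_{|w_i|>1}$ in the first case and $|e_i|\le3r$ in the second. The shadow pays $\phi(\theta_i)(y_i-x_i)$ at each date, and $K(\theta_i,y_i',\beta)\delta_i$ or $\kappa(\theta_{i+1},y_i',Z,\gamma)$ on the two kinds of step. It receives $\bar F$ at a point within $r$ of its last position.

\begin{lemma}\label{lem:shadow}
The expected rewards of a step strategy and of any of its shadows differ by at most $C^kr$.
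\end{lemma}
\begin{proof}
Condition on all the randomness except $W$, so that the dates are deterministic. Let $m_i$ be the conditional mean of $|X_{\theta_i}-y_i|^2$, with both processes frozen after $\tau$.

On a step without event, $\E|X_t-X_{\theta_i}|^2\le C\Delta$ for $t<\theta_{i+1}$, and $\E e_i^2\le C\Delta^4$. It\^o's isometry, (L), and the inequality $(u+v)^2\le(1+\Delta)u^2+(1+\Delta^{-1})v^2$ give
\[
m_{i+1}\le(1+C\Delta)m_i+C\Delta r^2 .
\]
On a step with an event, $m_{i+1}\le C(m_i+r^2)$. Counting the steps of each kind yields $m_i\le C^kr^2$. The rewards are Lipschitz. The omitted running costs and the errors in the injection costs total at most $Ck\Delta$.
\end{proof}

Every policy of the MDP defines a step strategy of which the chain is a shadow: one drives the chain with the observed noise, drawing each perturbation at the beginning of its step. Conversely, every step strategy, with its injections rounded down, defines a nonanticipative policy of the MDP. Hence
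\begin{equation}\label{eq:step}
|V^{\rm st}-U_{\emptyset,0}([x^\circ])|\le C^kr .
\end{equation}

\begin{proposition}\label{prop:disc}
We have $|V-U_{\emptyset,0}([x^\circ])|\le C^kr+C\,\PP(N_T+A_T\ge k)$.
\end{proposition}
\begin{proof}
By \eqref{eq:step} it suffices to bound $V-V^{\rm st}$.

\emph{Step 1: a smooth supersolution.} Following \cite{Krylov}, consider \eqref{eq:dp1}--\eqref{eq:dp2} on $\R$, with real injections and without rounding, clipping or $P_{\rho_*}$. Whenever $(\mu,\sigma,K)$, $(\chi,\kappa)$ or $\bar F$ is evaluated at $x$, allow the controller to evaluate it at any point of $[x-r,x+r]$ instead. The resulting values $U^{\rm sh},\tilde U^{\rm sh}$ are bounded by $C_0$, Borel, and continuous in $x$. The action sets are compact, so measurable maximizers exist. The optimally controlled chain is a shadow of a step strategy. Therefore $U^{\rm sh}_{\emptyset,0}\le V^{\rm st}+C^kr$ on $[x^\circ-r,x^\circ+r]$.

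Injections larger than $2LC_0$ would never be profitable, so $U^{\rm sh}_{H,s}(y)-U^{\rm sh}_{H,s}(x)\le\phi(s)(y-x)$ for $y\ge x$. Put $u=\varpi_r*U^{\rm sh}$ and $\tilde u=\varpi_r*\tilde U^{\rm sh}$. In the Bellman equations at $x-\omega$, with $|\omega|\le r$, choose to evaluate the data at $x$, and average over $\omega$. We obtain $u_{H,s}\ge\bar F(s,\cdot)$, $u_{H,s}'\le\phi(s)$ and, for all $b$ and $g$,
\begin{align}
u_{H,s}(x)&\ge\E[\one_{S<s^+}\tilde u_{H,S}(x)]\notag\\
&\quad+\PP(S>s^+)\big(\E u_{H,s^+}(x+\mu(x,b)\delta+\sigma(x,b)W_\delta)-K(s,x,b)\delta\big),\label{eq:s1}\\
\tilde u_{H,t}(x)&\ge\int\big(\E u_{H\oplus(t,z),t}(x+\chi(x,z,Y_1,g))-\kappa(t,x,z,g)\big)\mathrm m(dz\,|\,t,H).\label{eq:s2}
\end{align}
The first three derivatives of $u$ and $\tilde u$ are bounded by $Cr^{-3}$.

\emph{Step 2: verification.} Since $\phi,\kappa\ge0$, forcing a strategy to stop by the first terminal date loses at most $C\,\PP(N_T+A_T\ge k)$. Consider a strategy that does so. We may assume that it is no worse than stopping at once, which gives $\E\xi_\tau\le C$.

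Work conditionally on the past at a date $\theta=\theta_i<\tau$ with history $H$. Write $v=u_{H,\theta^+}$, $\bar\theta=\tau\wedge\theta_{i+1}$ and
\[
\mathcal G_t(y)=\max_b\{\mu(y,b)v'(y)+\tfrac12\sigma(y,b)^2v''(y)-K(\theta,y,b)\}+\lambda(t,H)(\tilde u_{H,t}-v)(y).
\]
Taylor's formula in \eqref{eq:s1}, together with $\int_\theta^{\theta^+}a\,dt\le\Delta$, gives
\begin{equation}\label{eq:taylor}
u_{H,\theta}\ge v+\int_\theta^{\theta^+}\mathcal G_t\,dt-Cr^{-3}\Delta^{3/2}.
\end{equation}
If $\theta_i\le\tau$, let $\Psi_i$ be the function $u$ of the node at $\theta_i$, evaluated at $X_{\theta_i}$. If $\theta_i<\tau<\theta_{i+1}$, let $\Psi_{i+1}=v(X_\tau)$. Freeze $\Psi$ afterwards. Its final value is at least $\bar F(\tau,X_\tau)-L\Delta$, because $G\ge F(T,\cdot)$.

Apply It\^o's formula to $v(X)$. Use the gradient bounds for injections, and \eqref{eq:s2} to compensate the event. This yields
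\[
\E\big[\Psi_{i+1}-\text{costs on }(\theta,\bar\theta]\big]\le v(X_\theta)+\E\int_\theta^{\bar\theta}\mathcal G_t(X_t)dt+L\Delta\big(\Delta+\E[\xi_{\bar\theta}-\xi_\theta]\big).
\]
The supremum norm and the Lipschitz constant of $\mathcal G_t$ are at most $Cr^{-3}a(t,H)$. Also $\E[\one_{t<\bar\theta}|X_t-X_\theta|]\le C\sqrt\Delta+\E[\xi_{\bar\theta}-\xi_\theta]$. By \eqref{eq:taylor}, the right side is therefore at most
\[
\Psi_i+Cr^{-3}\Delta\big(\sqrt\Delta+\E[\xi_{\bar\theta}-\xi_\theta]+\PP(\bar\theta<\theta^+)\big).
\]
At most $k+1$ steps have $\bar\theta<\theta^+$, so the errors sum to at most $Ckr^{-3}\sqrt\Delta=Ckr$. Finally, $\Psi_0-\phi(0)\xi_0\le u_{\emptyset,0}(x^\circ)\le V^{\rm st}+C^kr$.
\end{proof}

\section{Stability of the optimization between two events}\label{sec:epoch}
\subsection{The epoch problem}

Fix a nonterminal node $(H,s)$. Let $s_0=s$ and $s_{j+1}=s_j^+$, up to the first $J\ge1$ such that $A(s_J,H)$ is an integer or $s_J=T$. We call this sequence an \emph{epoch}. With $\delta_j=s_{j+1}-s_j$ and $q_j=\PP(S>s_j)$, we have
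\[
J\le1/\Delta,\qquad\sum_j\delta_j\le1,\qquad q_j\ge1/3 .
\]
Put $u_j=U_{H,s_j}$, $\one_j=\one_{s_j<S<s_{j+1}}$ and $f_j=\E[\one_jP_{\rho_*}\tilde U_{H,S}]$, so that $\sum_j\sup|f_j|\le C_0$. Given an array $\hat f$ and a function $\hat u_J$ with $|\hat u_J|\le C_0$, the \emph{epoch problem} is
\begin{equation}\label{eq:epoch}
\hat u_j=\min\Big\{C_0,\ \mathcal M_{s_j}\Big(\frac{\hat f_j+q_{j+1}\mathcal D_{s_j}\hat u_{j+1}}{q_j}\Big)\Big\},\qquad0\le j<J .
\end{equation}
Its solution satisfies $|\hat u_j|\le C_0$, and it equals $(u_j)$ for the data $(f,u_J)$. A sampled $\hat f$ is concentrated on a few dates, so $\sum_j\sup|\hat f_j-f_j|$ need not be small. We use a weaker seminorm.

Let $R\ge2LC_0+2L+1$ be an integer, and put $\mathcal W_x=[x-2R,x+2R]$ for $x\in\Z$.

\begin{definition}[Runs]
A run near $x$ starts at some index $i$ from a grid point $x_i$ with $|x_i-x|\le1$. At each $j\ge i$ it either halts, or makes an allowed injection from $x_j$ to $y_j$ followed by a controlled Euler move to $x_{j+1}$. Its decisions are nonanticipative, and it must halt when $j=J$ or $|x_j-x|>R$. Let $I_j$ be the indicator that it moves at index $j$, and $\Xi=\sum_jI_j(y_j-x_j)$. For an array $w=(w_j)_{j<J}$ of functions, set
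\[
\sn w=\sup_{\text{runs near }x}\frac{|\E\sum_jI_jw_j(y_j)|}{1+\E\Xi}.
\]
\end{definition}

All these runs stay in $\mathcal W_x$. If $w$ is random, the seminorm is computed for each realization, so the run may depend on $w$. For $p\ge2$ and a random function $u$, put
\[
\tn u=\sup_{x\in\Z}\Big\|\max_{|y-x|\le1}|u(y)|\Big\|_p .
\]
The constants in this section do not depend on $p,k,\Delta,B,\Gamma$ or the node.

\begin{lemma}[Stability]\label{lem:stab}
One can fix $R$, depending only on $L$ and $T$, so that for all random data
\[
\tn{\hat u_0-u_0}\le C\sup_x\big\|\sn{\hat f-f}\big\|_p+C\tn{\hat u_J-u_J}.
\]
\end{lemma}
\begin{proof}
Fix a realization and $x\in\Z$. Let $\eta=\sn{\hat f-f}$ and $d(x)=\max_j\max_{|y-x|\le1}|\hat u_j-u_j|(y)$. Let $(v,\bar v)$ be $(\hat u,u)$ or $(u,\hat u)$, with corresponding arrays $(g,\bar g)$.

From $(i,x_i)$ with $|x_i-x|\le1$, follow the maximizers in the equation for $v$. Halt at the first index $j=\iota$ where $j=J$, or $|x_j-x|>R$, or $v_j(x_j)\le\bar v_j(x_j)$. Before $\iota$ the maximizer does not stop, since the same stopping reward is available to $\bar v$. The clipping of $\bar v$ is also inactive, since $\bar v_j(x_j)<v_j(x_j)\le C_0$. Thus, for $i\le j<\iota$,
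\[
q_jv_j(x_j)\le g_j(y_j)-q_j\phi(s_j)(y_j-x_j)+q_{j+1}\big(\E_jv_{j+1}(x_{j+1})-K(s_j,y_j,b_j)\delta_j\big),
\]
where $\E_j$ averages over the move. The reverse inequality holds for $(\bar v,\bar g)$ along the same run.

Summing the inequalities for $v$ gives $\E\Xi/(3L)\le C+\eta(1+\E\Xi)$. If $\eta\le1/(6L)$, it follows that $\E\Xi\le C$. Hence $\E|x_\iota-x|\le C$ and $\PP(|x_\iota-x|>R)\le C/R$. Subtracting the two families of inequalities and summing gives
\[
q_i(v_i-\bar v_i)(x_i)\le\eta(1+\E\Xi)+\E[q_\iota(v_\iota-\bar v_\iota)(x_\iota)].
\]
Consequently, with $C$ independent of $R$,
\[
d(x)\le C\eta+C\max_{\mathcal W_x}|\hat u_J-u_J|+\frac CR\max_{x'\in\Z\cap\mathcal W_x}d(x').
\]
This also holds when $\eta>1/(6L)$, because $d\le2C_0$. Take $L^p$ norms. The last term is at most $CR^{-1}(4R+1)^{1/2}\sup_{x'}\|d(x')\|_p$, and it can be absorbed when $R$ is large.
\end{proof}

\subsection{Sampling the next event}

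\begin{lemma}\label{lem:two}
We have $\sn w\le\sum_j\sup_{\mathcal W_x}|w_j|$. If the $w_j$ are of class $C^2$, we also have
\[
\sn w\le C\max_j\Big\|\sum_{l\le j}w_l\Big\|_{C^2(\mathcal W_x)} .
\]
\end{lemma}
\begin{proof}
The first bound is immediate. For the second, put $\Sigma_j=\sum_{l\ge j}w_l$ and $\eta=\max_j\|\Sigma_j\|_{C^2(\mathcal W_x)}$. Summation by parts writes $\sum_jI_jw_j(y_j)$ as $I_i\Sigma_i(y_i)$ plus the sum over $j\ge i$ of
\[
I_j\big(\Sigma_{j+1}(x_{j+1})-\Sigma_{j+1}(y_j)\big)+I_{j+1}\big(\Sigma_{j+1}(y_{j+1})-\Sigma_{j+1}(x_{j+1})\big)+(I_{j+1}-I_j)\Sigma_{j+1}(x_{j+1}).
\]
By Taylor's formula, the mean of the first term is at most $C\eta(\delta_j+h)$ in absolute value. The second terms total at most $\eta\Xi$. The third terms total at most $\eta$, since a run halts only once.
\end{proof}

The next lemma is a law of large numbers that is uniform over all runs. It allows any controlled volatility and any law of the event time.

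\begin{lemma}[Sampling]\label{lem:sample}
Let $n$ be a power of $4$. Let $(j_\nu,g_\nu)_{\nu\le n}$ be i.i.d.\ pairs consisting of an index and a function on $\R$. Let $G_\nu$ be the sum of the supremum norm and the Lipschitz constant of $g_\nu$ on $\mathcal W_x+[-1,1]$. Then the array $w_j=n^{-1}\sum_\nu(\one_{j_\nu=j}g_\nu-\E[\one_{j_\nu=j}g_\nu])$ satisfies
\[
\|\sn w\|_p\le C\sqrt p\,\|G_1\|_p\,n^{-\frac12+\frac3{2p}}\log(2n).
\]
\end{lemma}
\begin{proof}
By symmetrization, at the price of a factor $2$, we may replace $w_j$ by $n^{-1}\sum_\nu\epsilon_\nu\one_{j_\nu=j}g_\nu$ with independent signs $\epsilon_\nu$. Condition on the sample, and relabel it so that $j_1\le\dots\le j_n$. Partial sums in $j$ are then partial sums in $\nu$.

Put $g^1=\varpi_1*g$ and $g^\rho=(\varpi_\rho-\varpi_{2\rho})*g$ for $\rho=\frac12,\frac14,\dots,n^{-1/2}$. On $\mathcal W_x$,
\[
|\partial^dg_\nu^\rho|\le CG_\nu\rho^{1-d}\quad(0\le d\le3),\qquad\Big|g_\nu-\sum_\rho g_\nu^\rho\Big|\le G_\nu n^{-1/2}.
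\]
By the first bound of Lemma \ref{lem:two}, the remainders contribute at most $\|G_1\|_pn^{-1/2}$.

Fix $\rho$, and divide the sample into $\rho^{-2}$ blocks of $n\rho^2$ consecutive indices. For a block $\mathcal B$, let
\[
\Theta_{\mathcal B}=\max_{d\le2}\ \max_{\nu'\in\mathcal B}\ \rho^{d-1}\sup_{\mathcal W_x}\Big|\sum_{\nu\in\mathcal B,\ \nu\le\nu'}\epsilon_\nu\partial^dg_\nu^\rho\Big| .
\]
Use the inequality $\sup_{\mathcal W_x}|v|^p\le2^p\rho^{-1}\int_{\mathcal W_x}(|v|^p+\rho^p|v'|^p)$. Then apply the inequalities of Doob and Khintchine under the integral:
\[
\E_\epsilon\Theta_{\mathcal B}^p\le(C\sqrt p)^p\rho^{-1}\Big(\sum_{\nu\in\mathcal B}G_\nu^2\Big)^{p/2}\le(C\sqrt p)^p\rho^{-1}(n\rho^2)^{p/2-1}\sum_{\nu\in\mathcal B}G_\nu^p .
\]
Summing over the blocks, we find that $\Theta=\max_{\mathcal B}\Theta_{\mathcal B}$ satisfies $\|\Theta\|_p\le C\sqrt p\,\rho^{1-3/p}\sqrt n\,\|G_1\|_p$.

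Now subtract from the last term of each block the total of that block. The modified sequence has all its partial sums bounded by $C\rho^{-1}\Theta$ in $C^2(\mathcal W_x)$. The supremum norms of the subtracted totals sum to at most $\rho^{-2}\cdot\rho\Theta$. By the two bounds of Lemma \ref{lem:two}, scale $\rho$ contributes at most $Cn^{-1}\rho^{-1}\Theta$. The $L^p$ norm of this is at most $C\sqrt p\,\|G_1\|_pn^{-1/2}\rho^{-3/p}$. Summing over $\rho$ concludes the proof.
\end{proof}

\subsection{Smoothing by the Brownian noise}

Under (D), the jumps make estimation errors Lipschitz. Under (E), we mollify the errors instead. The next lemma bounds the resulting bias by the method of \cite{FP}.

\begin{lemma}\label{lem:ell}
Assume \textup{(E)}. Let $\sup_\R|g_j|\le\eta\delta_j$ and $\rho_*\le\rho\le1/2$. Then $w_j=(\varpi_\rho-\varpi_{2\rho})*g_j$ satisfies $\sn w\le C\eta\rho^{1/3}$.
\end{lemma}
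\begin{proof}
Drive a run by the clipped increments of $W$, and put $t=\rho^{4/3}\ge\Delta$. The indices with $s_j<s_i+t$ contribute at most $C\eta t$. For any other $j$, let $j'$ be the last index with $s_{j'}\le s_j-t$, so that $t\le s_j-s_{j'}\le2t$. Put
\[
\bar y_j=y_{j'}+\sigma(y_{j'})(W_{s_j}-W_{s_{j'}}),\qquad\Xi_j=\sum_{j'<l\le j}I_l(y_l-x_l).
\]
Doob's inequality gives $\E\max_{j'\le l\le j}I_l|y_l-y_{j'}|\le C\sqrt t+\E\Xi_j$. On $\{I_j=1\}$, the difference $y_j-\bar y_j$ is the sum of $\Xi_j$, the drift, the rounding and clipping errors, and the martingale
\[
\sum_{j'\le l<j}I_l\big(\sigma(y_l)-\sigma(y_{j'})\big)(W_{s_{l+1}}-W_{s_l}).
\]
The drift and the errors have $L^1$ norm at most $Ct$. By the Burkholder--Davis--Gundy inequality, the martingale has $L^1$ norm at most $C\sqrt t(\sqrt t+\E\Xi_j)$. Hence $\E I_j|y_j-\bar y_j|\le C(t+\E\Xi_j)$.

The function $w_j$ is bounded by $2\eta\delta_j$ and is $C\eta\delta_j/\rho$-Lipschitz. The kernel $\varpi_\rho-\varpi_{2\rho}$ has integral zero, so its convolution with a Gaussian density of variance at least $t/L^2$ has $L^1$ norm at most $C\rho/\sqrt t$. Thus $|\E I_{j'}w_j(\bar y_j)|\le C\eta\delta_j\rho/\sqrt t$, and
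\[
|\E I_jw_j(y_j)|\le C\eta\delta_j\Big(\frac\rho{\sqrt t}+\frac{t+\E\Xi_j}\rho+\E[I_{j'}-I_j]\Big).
\]
An index $l$ lies in $(j',j]$ only if $s_l\le s_j<s_l+t$. Therefore $\sum_j\delta_j\Xi_j\le2t\Xi$ and $\sum_j\delta_j(I_{j'}-I_j)\le2t$. Since $\rho/\sqrt t=t/\rho=\rho^{1/3}$, the claim follows.
\end{proof}

\section{The multilevel algorithm}\label{sec:algo}
\subsection{Definition}

Let $M$ be a power of $16$. For $i\ge1$, set $\rho_i=\max(\rho_*,M^{-i/4})$ in case (b) of Theorem \ref{thm:upper}, and $\rho_i=\rho_*$ in cases (a) and (c). We define random functions $\hat U^\ell_{H,s}$ recursively. Each occurrence of an estimator uses fresh randomness. Let $\hat U^0=0$, and let $\hat U^\ell=U$ at terminal nodes when $\ell\ge1$.

For an event at time $t$, draw $Z\sim\mathrm m(\cdot\,|\,t,H)$ and set
\[
D^l_{H,t}(x,g)=Q_{Z,g}\big(\hat U^l_{H\oplus(t,Z),t}-\hat U^{l-1}_{H\oplus(t,Z),t}\big)(x)-\one_{l=1}\kappa(t,x,Z,g).
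\]
In case (a), let $\mathcal R^l_{H,t}=D^l_{H,t}$. In the other cases, let $\mathcal R^l_{H,t}=\check U^l_{H,t}-\check U^{l-1}_{H,t}$, where $\check U^0=0$ and
\[
\check U^l_{H,t}(x)=\max_g\sum_{i=1}^l\big(\text{average of $M^{l-i}$ copies of }D^i_{H,t}(x,g)\big).
\]
At a nonterminal node, draw independent copies $S_{l,\nu}$ of the next event time and set
\[
\hat f_j=\sum_{l=1}^{\ell-1}\frac1{M^{\ell-l}}\sum_{\nu=1}^{M^{\ell-l}}\one_{s_j<S_{l,\nu}<s_{j+1}}\,P_{\rho_{\ell-l}}\mathcal R^l_{H,S_{l,\nu}},\qquad\hat u_J=\hat U^{\ell-1}_{H,s_J}.
\]
Solve \eqref{eq:epoch} and return $\hat U^\ell_{H,s}=\hat u_0$.

\subsection{Convergence of the estimators}

In case (a), fix any $\alpha\in(0,1/2)$ and then $p$ with $3/(2p)<1/2-\alpha$. In cases (b) and (c), let $\alpha=1/12$ and $p=\max(12,\log(3|\Gamma|/h))$. Take $M$ so large that $\vartheta=2M^{-\alpha}<1$. Constants may now also depend on $\alpha$ and $M$.

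\begin{proposition}\label{prop:ml}
At every node and for all $\ell\ge0$,
\[
\tn{\hat U^\ell-U}\le C_0\Lambda^k\vartheta^\ell,
\]
where $\Lambda=C$ in case \textup{(a)}, $\Lambda=Ckp$ in case \textup{(b)}, and $\Lambda=Cp/\rho_*$ in case \textup{(c)}.
\end{proposition}
\begin{proof}
We show by induction on $d$ that the bound $C_0\Lambda^d\vartheta^\ell$ holds at all nodes of depth at least $k-d$. It is clear for $\ell=0$ and at terminal nodes. Consider a nonterminal node and $\ell\ge1$. Each node used in its epoch is deeper or terminal, so its error at level $l$ is at most $\eta\vartheta^l$, where $\eta=C_0\Lambda^{d-1}$.

\emph{Step 1: the corrections.} For each $(x,g)$ we have $\|D^l_{H,t}(x,g)\|_p\le C\eta\vartheta^l$. By telescoping, $\sum_{i\le l}\E D^i_{H,t}(x,g)$ is within $\eta\vartheta^l$ of the integral in \eqref{eq:dp2}. We claim that, uniformly in $t$,
\begin{equation}\label{eq:corr}
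\tn{\mathcal R^l_{H,t}}\le C\sqrt p\,\eta\vartheta^l\quad(l\ge1),\qquad\sup\Big|\sum_{i=1}^l\E\mathcal R^i_{H,t}-\tilde U_{H,t}\Big|\le C\sqrt p\,\eta\vartheta^l\quad(l\ge0).
\end{equation}
In case (a) this follows because jumps are bounded. Moreover, by \eqref{eq:D}, the first bound also holds for the Lipschitz constant of $\mathcal R^l_{H,t}$ on any interval of fixed length.

In the other cases, consider the sum that defines $\check U^l$ at a fixed $(x,g)$. By the Marcinkiewicz--Zygmund inequality, its $L^p$ distance to the integral in \eqref{eq:dp2} is at most
\[
\eta\vartheta^l+C\sqrt p\sum_{i\le l}M^{-(l-i)/2}\eta\vartheta^i\le C\sqrt p\,\eta\vartheta^l .
\]
A maximum over at most $3|\Gamma|/h$ pairs costs a factor $(3|\Gamma|/h)^{1/p}\le e$. Thus $\tn{\check U^l-\tilde U}\le C\sqrt p\,\eta\vartheta^l$, which gives \eqref{eq:corr}.

\emph{Step 2: the array.} Write $\hat f-f=w^1+w^2+w^3$, where $w^3=\hat f-\E\hat f$ and
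\[
w^1_j=P_{\rho_*}\E\Big[\one_j\Big(\sum_{l<\ell}\mathcal R^l_{H,S}-\tilde U_{H,S}\Big)\Big],\qquad w^2_j=\sum_{l<\ell}(P_{\rho_{\ell-l}}-P_{\rho_*})\E[\one_j\mathcal R^l_{H,S}].
\]
By \eqref{eq:corr} and Lemma \ref{lem:two}, $\sn{w^1}\le C\sqrt p\,\eta\vartheta^\ell$.

The array $w^2$ vanishes except in case (b). There $\psi$ is bounded and $|H|<k$, so $\E\one_j\le Ck\delta_j$. Summing Lemma \ref{lem:ell} over the dyadic scales between $\rho_*$ and $\rho_{\ell-l}$ gives
\[
\sn{w^2}\le Ck\sqrt p\sum_{l<\ell}M^{-(\ell-l)/12}\eta\vartheta^l .
\]

Apply Lemma \ref{lem:sample} to each level of $w^3$, with $n=M^{\ell-l}$. Take $g_\nu=\varpi_{\rho_{\ell-l}}*\mathcal R^l_{H,S_{l,\nu}}$ if $S_{l,\nu}<s_J$, and $g_\nu=0$ otherwise. In the three cases, $\|G_1\|_p$ is at most $C\sqrt p\,\eta\vartheta^l$ times $1$, $n^{1/4}$ and $1/\rho_*$, respectively. By the choice of $p$, this level contributes at most $Cp\,n^{-\alpha}\eta\vartheta^l$ to $\|\sn{w^3}\|_p$, with an extra factor $1/\rho_*$ in case (c).

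Finally, $\sum_{l<\ell}M^{-\alpha(\ell-l)}\vartheta^l\le\vartheta^\ell$ and $\tn{\hat u_J-u_J}\le\eta\vartheta^{\ell-1}$. Lemma \ref{lem:stab} gives $\tn{\hat U^\ell-U}\le\Lambda\eta\vartheta^\ell$ with $\Lambda$ as stated.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\paragraph{Step 1: the number of histories.} We show by induction that $\hat U^\ell$ requires at most $(10M)^\ell$ evaluations of estimators $\hat U$. We count every sampled time as if it fell within the epoch. If the claim holds below level $\ell$, then for $l<\ell$ the functions $D^l$, $\check U^l$ and $\mathcal R^l$ require at most $2(10M)^l$, $3(10M)^l$ and $6(10M)^l$ evaluations. The total is at most
\[
1+(10M)^{\ell-1}+6\sum_{l<\ell}M^{\ell-l}(10M)^l\le(10M)^\ell .
\]
By Proposition \ref{prop:ml}, accuracy $\eta\le1$ at any node is therefore reached with
\begin{equation}\label{eq:count}
\mathcal N\le C(\Lambda^k/\eta)^{\log(10M)/\log(1/\vartheta)}
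\end{equation}
evaluations and simulated events. The exponent tends to $1/\alpha$ as $M\to\infty$.

\paragraph{Step 2: the cost.} Injections, Euler moves, jumps and mollifications all have bounded range. To obtain the output on an interval of bounded length, it suffices to compute each function in the recursion on an interval of length $Ck/\Delta$, that is, at $Ck\Delta^{-3}$ grid points. An epoch has at most $1/\Delta$ steps, and each operator costs $C(|B|+|\Gamma|)/h$ per point. The cost is thus at most $Ck(|B|+|\Gamma|)\Delta^{-6}\mathcal N$.

Take $k$ from Lemma \ref{lem:tail}, the largest admissible $\Delta$ with $C^kr\le\eps$, and $\eta=\eps$. Then $\Delta^{-1}\le\eps^{-C}$ and $p\le C\log(1/\eps)$. By Proposition \ref{prop:disc}, the output $\hat V=\hat U^\ell_{\emptyset,0}([x^\circ])$ has error at most $C\eps$. The constant is removed by rescaling $\eps$. In the three cases, $\log\Lambda^k$ is at most
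\[
Ck,\qquad Ck\log\log(1/\eps),\qquad Ck\log(1/\eps),
\]
which gives (a), (b) and (c). If $\psi=0$, the smaller value of $k$ gives $\Lambda^k\le\eps^{-C}$ in case (b) and $\Lambda^k=\eps^{-o(1)}$ in case (a). In the latter case, take $\alpha$ close to $1/2$ and $M$ large in \eqref{eq:count}.

\paragraph{Step 3: the strategy.} Each decision of the MDP has at most $n_a=C(|B|+|\Gamma|)/h$ alternatives. Estimate their values from \eqref{eq:dp1}--\eqref{eq:dp2}. Replace the expectations over event times and marks by averages of $\lceil\eta^{-2}\rceil$ samples, and replace $U$ by fresh estimators of accuracy $\eta$. Bounding each maximum by a sum, the expected largest error over the alternatives is at most $Cn_a^2\eta$.

Choose the alternative with the best estimate. There are at most $Ck/\Delta$ decisions, so telescoping the Bellman equations bounds the total loss by $Ckn_a^2\eta/\Delta$. This is at most $\eps$ for some $\eta\ge\eps^C$, and \eqref{eq:count} gives the same bounds as before. Draw the random numbers for the choice of $g$ at the beginning of each step. That choice is then a predictable function of the event time. Lemma \ref{lem:shadow} transfers the policy to continuous time with a further loss of at most $C^kr$. \qed

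\section{Lower bounds}\label{sec:lower}
\subsection{Hidden labels}

Consider a finite tree with all leaves in the same generation, labeled from the root downward. The labels of the children of a vertex are drawn jointly from a law that depends only on that vertex and its label, independently at different vertices. The next fact is the usual composition of secret sharing schemes; see \cite{Shamir,Mossel}.

\begin{lemma}\label{lem:secret}
Suppose that, in generation $i$, the joint law of the labels of any fewer than $n_i$ siblings does not depend on the label of their parent. Then an adaptive randomized algorithm that reads fewer than $\prod_in_i$ leaves has an output law that does not depend on the root label.
\end{lemma}
\begin{proof}
First take a fixed set of fewer than $\prod_in_i$ leaves, and argue by induction on the height. Fewer than $n_1$ children of the root have at least $\prod_{i\ge2}n_i$ of these leaves below them, and the labels of those children have a law independent of the root. Below each other child, the chosen leaves have a law independent of that child's label. The subtrees are conditionally independent, so the joint law of all chosen leaves does not depend on the root.

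Now fix the random numbers of the algorithm. The probability of any transcript is the probability that a fixed set of fewer than $\prod_in_i$ leaves takes prescribed values.
\end{proof}

In both constructions, the leaves are indexed by words of $k$ marks and carry signs. The sign of a word is the mark of the event that follows it. Nothing else in the problem depends on the labels, so a call reads at most one leaf. The labels specify the problem, and the controller knows them.

We will show that the values with root sign $+$ exceed those with root sign $-$ by at least $e^{-Ck}$. Take $k=\lfloor c\log(1/\eps)\rfloor$ with $c$ small, so that this gap exceeds $2\eps$. The mean output of an accurate algorithm then depends on the root, and the algorithm needs $\prod_in_i$ calls.

\subsection{Proof of Theorem \ref{thm:lower}(i)}

Let $n=2k$, and draw a uniform binary $k\times n$ matrix. A given nonzero vector lies in its row space, or in its kernel, with probability at most $2^{-n/2}$ each. At most $2^{0.47n}$ vectors have weight at most $n/10$. For large $k$ we can therefore fix a matrix whose row space has no nonzero vector of weight at most $n/10$, and whose kernel has no vector of weight at least $9n/10$.

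Write the kernel multiplicatively as a group $\Gamma\subset\{\pm1\}^n$, so that $|\Gamma|\le4^k\le1/\eps$. Any $\lfloor n/10\rfloor$ coordinates of a uniform element of $\Gamma$ are independent and uniform. The averages $n^{-1}\sum_zg_z$, $g\in\Gamma$, have maximum $1$ and minimum $-\mu_0$, with $0\le\mu_0\le4/5$.

For each word $v$ over $\{1,\dots,n\}$ of length less than $k$, draw a uniform $c^v\in\Gamma$ and define signs by $\theta_{vz}=\theta_vc^v_z$. Lemma \ref{lem:secret} applies with $n_i=\lfloor n/10\rfloor$.

Let $\lambda=1+|H|$. The first $k$ marks are uniform on $\{1,\dots,n\}$. If they form the word $v$, the next mark is $\theta_v$. Later marks are neutral. Take $x^\circ=0$, $\mu=K=G=0$, $\sigma=\phi=1$ and $F=-5$. Let $Y$ be uniform on $[-1,1]$. Set $\chi=Y+\pi\one_{g_z=-1}$ for a mark $z\in\{1,\dots,n\}$, and $\chi=Y$ otherwise. The only event cost is $\kappa=1-\theta\cos x$ at the signed mark $\theta$.

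Stopping early is never useful. Removing all injections while keeping the process $\gamma$ cannot lower the reward, because $\chi$ does not depend on $x$ and $\kappa$ is $1$-Lipschitz. Only the decisions at the first $k$ events remain.

We claim that the value after $j\le k$ events with word $v$ has the form $a_j(t,x)+\theta_vb_j(t)\cos x$. Here $b_j\ge0$, $a_j$ is $\pi$-periodic in $x$, and neither depends on the labels. This is clear for $j=k$. The action does not affect the $\pi$-periodic term. With $y=\theta_v\cos x$, the group property gives
\[
\max_{g\in\Gamma}\frac1n\sum_z\theta_{vz}\,\E\cos(x+Y+\pi\one_{g_z=-1})=\sin(1)\Big(\frac{1+\mu_0}2|y|+\frac{1-\mu_0}2y\Big).
\]
The function $|y|=|\cos x|$ is $\pi$-periodic. Brownian motion over a time $t$ preserves $\pi$-periodicity and multiplies $\cos x$ by $e^{-t/2}$. This proves the claim by backward induction. Since $\PP(N_1\ge k+1)=(1-e^{-1})^{k+1}$, we also get
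\[
b_0(0)\ge e^{-1/2}(\sin(1)/10)^k(1-e^{-1})^{k+1}\ge e^{-Ck}.
\]
The number of calls is thus at least $\lfloor k/5\rfloor^k$. \qed

\subsection{Proof of Theorem \ref{thm:lower}(ii)}

Without noise, the path of the state before a single event can decode many generations of a secret. We first describe this combinatorially.

Let $q\ge2$ be a power of two, and consider the tree of words of length at most $m$ over $\mathbb F_q\setminus\{0\}$. A labeling $\varsigma$ with values in $\mathbb F_q$ is \emph{linear} if each internal word $v$ has a slope $b_v$ with $\varsigma_{vz}=\varsigma_v+b_vz$ for all $z$. With independent uniform slopes, each generation satisfies the hypothesis of Lemma \ref{lem:secret} with $n_i=2$.

A \emph{board} consists of finite ordered sets of times and positions, a leaf for each time, and a guess in $\mathbb F_q\cup\{\perp\}$ for each time and position. The \emph{score} of a path, from times to positions, is the fraction of times at which its guess equals the label of the current leaf.

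\begin{lemma}\label{lem:board}
For each $s\in\mathbb F_q$ there is a board with at most $q^{4m}$ positions such that, for every linear labeling, the largest score of a nondecreasing path is $1$ if the root label is $s$, and at most $3m/q$ otherwise.
\end{lemma}
\begin{proof}
For $m=0$ take one time, one position and the guess $s$. In the recursive construction, only the guesses will depend on $s$.

For $m\ge1$, time consists of $q^2$ rounds. Each round has one block for each $z\neq0$, and this block is a copy of the times of depth $m-1$ for the subtree below $z$. The positions form $q$ consecutive bands, indexed by $b\in\mathbb F_q$. Each band contains one copy of the positions of depth $m-1$ for each block, in chronological order. During a block with letter $z$, its copy in band $b$ carries the board for $s+bz$. All other guesses are $\perp$.

If the root label is $s$, stay in the band of the true slope and use a perfect path in each block. Suppose now that the root label differs from $s$. A nondecreasing path changes band at most $q-1$ times, so all but a fraction $1/q$ of the rounds are spent in a single band. In such a round, $s+bz=\varsigma_z$ for at most one $z$. In each other block the score is at most $3(m-1)/q$, by induction applied to the path clipped to the relevant copy. The total is at most $1/q+1/(q-1)+3(m-1)/q\le3m/q$.
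\end{proof}

\paragraph{Step 1: the labels.} Let $m=\lfloor k/\log k\rfloor$ and $6m\le q<12m$. Use the board for $s=0$. For large $k$ it has at most $e^{4k}$ positions, and its best score is either $1$ or at most $1/2$.

Let $\Omega$ consist of the additive characters of $\mathbb F_q$ and their negatives. These are $\pm1$-valued functions, and we extend them by $\omega(\perp)=0$. For $\omega$ uniform in $\Omega$, $\varsigma\in\mathbb F_q$ and any guess $s$,
\begin{equation}\label{eq:orth}
\E\,\omega(\varsigma)=0,\qquad\E\,\omega(\varsigma)\omega(s)=\one_{s=\varsigma}.
\end{equation}
A mark of stage $j\le k$ is a triple $z=(j,i,\omega)$, where $i$ is a time of the board. Let $v$ be a word of marks of stages $1,\dots,j-1$, with sign $\theta_v$. Draw a linear labeling with uniform slopes, whose root label is $0$ if $\theta_v=+$ and $1$ otherwise. Set $\theta_{vz}=\omega(\varsigma)$, where $\varsigma$ is the label of the leaf at time $i$. Lemma \ref{lem:secret} applies with $n_i=2$ in $mk$ generations and $n_i=1$ in the others.

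\paragraph{Step 2: the events.} On $[0,1/2]$, neutral events arrive with intensity $1+|H|$ until $k$ have occurred. They cause no jump and no cost. If fewer than $k$ occur, there are no further events. The probability that $k$ occur is $(1-e^{-1/2})^k$.

Divide $[1/2,1]$ into $k+1$ equal periods. Provided that all earlier stages had their events, one event occurs with probability $1/5$ in the first half of period $j$, at a uniform time. The corresponding intensity is at most $k+1\le1+|H|$. For $j\le k$, divide this half into equal parts indexed by the times of the board. The mark is $(j,i,\omega)$, where part $i$ contains the event and $\omega$ is uniform. In period $k+1$, the mark is the sign of the preceding word. Let $t_j$ be the midpoint of the second half of period $j$.

\paragraph{Step 3: an auxiliary problem.} First take injections to be free, with $x^\circ=0$, $\mu=\sigma=K=0$ and terminal reward $0$. Put $a=e^{-5k}$, $w=e^{-k}$ and $x_j=(3j+2)w$. Define
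\[
\nu_k=0,\quad d_k=a/5,\qquad\nu_{j-1}=(\nu_j-d_j/4)/5,\quad d_{j-1}=d_j/40 .
\]
Then $-a\le\nu_j\le0$. For stage $j$, place the positions of the board in $[3jw,(3j+1)w]$ with spacing $a$. For $z=(j,i,\omega)$, let $\pi_z$ equal $(1+\omega(s))/2$ at a position whose guess at time $i$ is $s$. Interpolate linearly, and extend by constants.

The mark $z$ moves the state from $x$ to $\max(x,x_j+d_j\pi_z(x))$ and costs $\tilde\kappa=d_j(1-\pi_z(x))/2$. The last mark $\theta$ causes no jump and costs $\tilde\kappa=a(1-\theta)/2$. The stopping reward is
\[
\tilde F(t,x)=\max_{1\le j\le k}\big\{\nu_j-\min((x-x_j)^+,d_j)-|t-t_j|\big\}.
\]
Never stopping yields at least $-(k+1)a$. Thus, for large $k$, stopping is useful only in the second half of a period $j\le k$. It is then best done at $t_j$, without a prior injection. Once the events have ceased, the value is $0$.

We claim that the value of continuing from the end of period $j$, with word $v$, has the following properties:
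\begin{itemize}
\item if $\theta_v=+$, it is at most $\nu_j$, with equality from states at most $3(j+1)w$;
\item if $\theta_v=-$, it is at most $\nu_j-d_j$.
\end{itemize}
This is clear for $j=k$. Assume it for $j$, and let $v$ have length $j-1$. Suppose the event of stage $j$ has mark $z$ and finds the state at $x$. The controller can then stop or continue. Including the event cost, the value is at most
\[
\nu_j-\frac{d_j}2+\frac{d_j}2\theta_{vz}\pi_z(x),
\]
with equality if $x\le x_j$. Equality is attained by continuing when $\theta_{vz}=+$ and by stopping when $\theta_{vz}=-$. By \eqref{eq:orth}, the average over $\omega$ is $\nu_j-d_j/2$ plus $d_j/4$ times the interpolated indicator of a correct guess.

Until the event occurs, the state follows a nondecreasing path. Sample this path at a common uniform offset within each part, and round it to the positions of the board using a common uniform threshold. This represents its mean interpolated indicator as an average of scores of nondecreasing paths. By Lemma \ref{lem:board}, that mean is at most $1/2$ if $\theta_v=-$. It can be made equal to $1$ if $\theta_v=+$ and the initial state is at most $3jw$. Multiplying by the event probability $1/5$ proves the claim for $j-1$.

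The values for the two root signs therefore differ by at least $(1-e^{-1/2})^kd_0\ge e^{-Ck}$.

\paragraph{Step 4: restoring the cost of injection.} Let $\bar x$ be $x$ clipped to $[0,1]$. Set $\chi=(x_j+d_j\pi_z(x)-\bar x)^+$ for marks of stage $j\le k$, and $\chi=0$ for the others. For large $k$ and $x\ge0$, these are the jumps of Step 3. Take
\[
\phi=1,\qquad G=\bar x,\qquad F=\bar x+\tilde F,\qquad\kappa=\chi+\tilde\kappa .
\]
Assumption (L) holds with $L=5$, because $d_j\pi_z$ is $1$-Lipschitz and $\tilde F\le0$. Since $X_\tau=\xi_\tau+\sum\chi$, the reward equals the auxiliary reward minus $(X_\tau-1)^+$. For root sign $+$, the optimal strategy above stays in $[0,1]$. The gap is thus preserved, and at least $2^{mk}$ calls are needed. \qed

\section{Application to energy project management with cyber risk}\label{sec:appli}

Consider a plant exposed to attacks on a network. A mark $(i,z)$ records the site and the strength of an attack. Site $i$ has intensity
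\[
\lambda^i_t=\Big(\lambda^i_\infty(t)+\sum_{T_j<t}\varphi_{i,i_j}(t-T_j)\varrho(z_j)\Big)^+ .
\]
Assumption (H) holds if $\sum_i|\lambda^i_\infty|\le L$ and $\sup|\varrho|\sum_i|\varphi_{i,i'}|\le\psi$ for all $i'$. The kernels may be sums of exponentials as in \cite{AM}, delayed or inhibitory responses, or integrable power laws. Given $L$ and $\psi$, the numbers of sites and of exponentials affect only the time needed for one call.

Let the profitability follow an Ornstein--Uhlenbeck drift, frozen outside a bounded interval, with rewards satisfying (L). Suppose first that an attack causes the loss $c(i,z)+Y$, where $c$ is bounded and $Y$ has a compactly supported density of bounded variation. Then (D) holds. The value and a nearly optimal rule for injection, volatility management and exit are computable in polynomial time.

Suppose instead that each attack causes a unit loss and the volatility is a positive constant, as in the example of \cite{AM}. For bounded kernels, (E) holds and the cost is $\eps^{-O(\log\log(1/\eps))}$. It becomes polynomial if the intensity is capped at a fixed level.

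\begin{remark}
The exponent in Theorem \ref{thm:upper}\textup{(a)} depends on $L,T,\psi$ and is large; we have not optimized the discretization of the scalar state. We do not know whether unit losses with an explicitly given linear Hawkes kernel admit a polynomial algorithm. We also do not know whether bound \textup{(c)} can be improved when the volatility is controlled but nondegenerate.
\end{remark}

\end{document}
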